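# Approximate controllability of the phase distribution in a steel model with thermal hysteresis by switching between two baths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The phase distributions that boundary heat exchange can produce in a steel body are studied. The model is a heat equation with latent heat, coupled to a rate law for the ferrite fraction. Ferrite is assumed to grow below one fixed temperature, to dissolve above a higher one, and to rest in between. The only control is the timing of switches between a cold and a hot bath, and the end time is free. Suppose that both rates set in like powers with exponents larger than one and are suitably monotone in the phase fraction. Then every continuous target between zero and the saturation level of growth can be approximated uniformly, provided that it takes equal values at points with equal cooling curves. For Lipschitz targets that stay below saturation, the time needed on an interior compact set is polynomial in the inverse accuracy. For a generic water profile on any bounded Lipschitz domain, no two points share a cooling curve, so the proviso is void. In contrast, for rate laws that are nonincreasing in the phase fraction, cooling alone reaches only a bounded subset of $W^{1,1}$, whatever the end time and the heat transfer coefficient.

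**Keywords:** Dual phase steels; Heat treatment; Approximate controllability; Hysteresis

## 1 Introduction

We ask which microstructures can be produced in a steel body by exchanging heat through its surface. The properties of dual phase steel depend on the local proportion of soft ferrite and hard martensite [5]. This proportion is fixed while part of the austenite turns into ferrite, since the remainder becomes martensite in the final quench. The quantity to be designed is thus a function of two or three space variables, while the operator typically has one function of time at his or her disposal.

Hömberg, Krumbiegel and Togobytska [14] posed this task as an optimal control problem for a heat equation coupled to a rate law. They allow an arbitrary desired ferrite distribution $f_d(x)$, derive first- and second-order optimality conditions, and compute cooling strategies. In their example the target is constant, yet the computed ferrite fraction varies by about 17% over the cross section. Optimality conditions do not tell which targets can be approached at all. The same question arises in the related optimization problems of Lezius and Tröltzsch [16], Hömberg and Kern [13], and Arara et al. [3].

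Controllability has been studied for several neighboring models. Halanay and Pandolfi [12] proved that the linear heat equation with memory is approximately controllable but in general not null controllable. Chaves-Silva, Zhang and Zuazua [8] brought the memory to rest by means of a moving control region. Parabolic equations with hysteresis were treated by Bagagiolo [4] and by Gavioli and Krejčí [11]. In these works the control is a function of space and time without prescribed pointwise bounds. Saturation methods, as in Buffe, Duca and Parada [7], need only finitely many inputs, but these are large and act throughout the domain. We know of no result that steers a non-diffusing variable to a general spatial profile with one bounded scalar boundary input.

We prove such a result for the state system of [14] in two and three dimensions, under two changes to the process considered there. The surrounding medium may be switched between a cold and a hot temperature, and ferrite dissolves when reheated. Growth and dissolution are separated by a temperature gap that does not depend on the phase fraction. The heat transfer coefficient is constant in time and the end time is free. The results are as follows.

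- Suppose that the rates have a power-law onset with exponents larger than one and are monotone in the phase fraction in the sense of (A4) below. Then every continuous target between zero and the saturation level can be approximated uniformly, provided that it agrees at points with the same cooling curve. For Lipschitz targets below saturation, the time needed on interior compact sets is polynomial (Theorem 1).
- For targets with values 0 and 1 on compact sets that share no cooling curve, the onset assumption can be replaced by a strict sign condition (Theorem 2).
- For rate laws that are nonincreasing in the phase fraction, the total variation of the final distribution is bounded in terms of the heat supplied. Hence reheating is indispensable. This bound also covers the irreversible cooling process of [14] (Theorem 3).
- For a generic water profile, distinct points have distinct cooling curves. For the slab of [14], only mirror images share one (Theorems 4 and 5).

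The construction writes the target from the core outwards. A periodic bath temperature, matched to the impulse response at a point $y$, crosses a transformation threshold near $y$ but nowhere else in the part already written. Matched signals are familiar from one-channel time reversal [10] and thermal wave imaging [19]. Their geometric use here rests on the classical fact that a farthest point of a compact set in a Hilbert space is an exposed point. The rate law is treated as an ensemble of differential equations with a common input, a viewpoint found, e.g., in [1]. Intermediate phase fractions come from a balance of growth and dissolution whose equilibrium does not depend on position.

In Sect. 2 we formulate the problem, state the main results and prove the bound for cooling. Section 3 contains the construction of the control. Section 4 treats generic water profiles and the slab.

## 2 The controllability problem

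### 2.1 Problem formulation and assumptions

Let $f$ be the ferrite fraction and $\theta$ the temperature. We choose units in which the volumetric heat capacity and the conductivity equal one, and denote the scaled latent heat by $L\ge0$. The state system is

$$f_t=G(\theta,f)\quad\text{in }Q=\Omega\times(0,T),\tag{1a}$$

$$\theta_t-\Delta\theta=Lf_t\quad\text{in }Q,\tag{1b}$$

$$-\partial_n\theta=u(t)\beta(x)\big(\theta-w(t)\big)\quad\text{on }\Sigma=\partial\Omega\times(0,T),\tag{1c}$$

$$f(0)=0,\qquad\theta(0)=\theta_0\quad\text{in }\Omega.\tag{1d}$$

Here $\beta$ is the water profile, $u$ the intensity of heat transfer and $w$ the bath temperature. A pair $u,w\in L^\infty(0,T)$ is *admissible* if $u\ge0$ and $\theta_w\le w\le\theta_h$, where $\theta_w<\theta_h$ are given constants. The cooling line of [14] corresponds to $w\equiv\theta_w$.

We fix an arbitrary constant $\bar u>0$. A *switching control* consists of $u\equiv\bar u$ and a step function $w$ with finitely many jumps that takes only the values $\theta_w$ and $\theta_h$.

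**Assumptions**

(A1) $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. The function $\beta\in L^\infty(\partial\Omega)$ is nonnegative and not almost everywhere zero. Moreover, $\theta_0\in C(\bar\Omega)$ and $\theta_0\ge\theta_w$.

(A2) $G:\mathbb R\times[0,1]\to\mathbb R$ is bounded and Lipschitz continuous, and $G(\theta,0)\ge0\ge G(\theta,1)$.

(A3) There are temperatures $\theta_w<\theta_1<\theta_2<\theta_h$ such that
$$G\ge0\ \text{ for }\theta\le\theta_1,\qquad G=0\ \text{ for }\theta_1\le\theta\le\theta_2,\qquad G\le0\ \text{ for }\theta\ge\theta_2 .$$

(A4) There are $s_0>0$, exponents $p_1,p_2>1$ and Lipschitz functions $h_1,h_2\ge0$ on $[0,s_0]\times[0,1]$ such that
$$G(\theta_1-s,f)=s^{p_1}h_1(s,f),\qquad G(\theta_2+s,f)=-s^{p_2}h_2(s,f).$$
We abbreviate $h_i(f)=h_i(0,f)$. The function $h_1(f)$ is nonincreasing, and it is positive on $[0,\bar f)$ for some saturation level $\bar f\in(0,1]$. There is $\nu>0$ with $h_2(f')-h_2(f)\ge\nu(f'-f)$ for $f'\ge f$.

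*Remark* 1 Assumption (A3) idealizes the fact that the transformation starts at a lower temperature on cooling than on heating. The bath temperatures may be arbitrarily close to $\theta_1$ and $\theta_2$. The growth law in [14, Eq. (42)] has the form
$$g(\theta)\,(f_{\rm eq}(\theta)-f)\,\mathcal H(f_{\rm eq}(\theta)-f),$$
with a rate factor $g\ge0$ and a regularized Heaviside function $\mathcal H$. Suppose that $g$ equals $(\theta_1-\theta)_+^{p_1}$ times a Lipschitz factor that is positive at $\theta_1$, and that $f_{\rm eq}(\theta_1)>0$. After a dissolution term such as $\min\{1,(\theta-\theta_2)_+^{p_2}\}f$ is subtracted, this law satisfies (A3) and (A4) with $\bar f=f_{\rm eq}(\theta_1)$.

### 2.2 Analysis of the state system

Under (A1) and (A2), each admissible pair yields a unique weak solution with
$$\theta\in L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)\cap C(\bar Q).$$
This follows from the linear theory [20, Theorem 5.5] and the contraction argument of [14, Theorem 1], which uses only that $G$ is bounded and Lipschitz. The function $f$ is continuous, takes values in $[0,1]$, and solves (1a) at every $x\in\bar\Omega$.

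Put $b=\bar u\beta$, and let $A$ be the self-adjoint operator in $L^2(\Omega)$ associated with the form
$$\int_\Omega\nabla\phi\cdot\nabla\zeta\,dx+\int_{\partial\Omega}b\,\phi\,\zeta\,d\sigma .$$
It has eigenvalues $0<\lambda_1\le\lambda_2\le\dots$ and an orthonormal basis of eigenfunctions $\phi_j$. The semigroup $S(t)=e^{-tA}$ is positive and contractive in $L^\infty(\Omega)$. It is strongly continuous on $C(\bar\Omega)$, and for $t>0$ it maps $L^2(\Omega)$ boundedly into $C(\bar\Omega)$, see [18]. Consequently,
$$\|S(t)\zeta\|_\infty\le Ce^{-\lambda_1t}\|\zeta\|_\infty.\tag{2}$$
Unless stated otherwise, constants and $O$-terms depend only on $\bar u$, $L$ and the data in the assumptions. They are uniform in $x\in\bar\Omega$.

The *cooling curve* of a point $x\in\bar\Omega$ is
$$E(x,t)=(S(t)1)(x).$$
It is the normalized temperature at $x$ in a plain quench without phase transformation. We write $x\sim y$ if $E(x,\cdot)=E(y,\cdot)$. A function $f_d$ on $\bar\Omega$ is called *compatible* if $x\sim y$ implies $f_d(x)=f_d(y)$.

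Since $S(t+s)1\le S(t)1$, each cooling curve is nonincreasing, and it runs from 1 to 0. Hence
$$K(x,t)=-E_t(x,t)=\sum_j\lambda_je^{-\lambda_jt}(1,\phi_j)\,\phi_j(x)$$
is a probability density on $(0,\infty)$ for every $x$. The series converges in $C(\bar\Omega)$ and is analytic in $t>0$. For $u\equiv\bar u$ we have
$$\theta(t)=S(t)\theta(0)+\int_0^tK(\cdot,s)\,w(t-s)\,ds+L\int_0^tS(t-s)f_t(s)\,ds.\tag{3}$$
To see this, test (1b) with $\phi_j$ and use $\int_{\partial\Omega}b\phi_j\,d\sigma=\lambda_j(1,\phi_j)$. In (3) and in the next lemma, any instant of the process may serve as the initial time.

**Lemma 1** *Assume* (A1)–(A3) *and* $u\equiv\bar u$.

(a) *Let $I\supset[\theta_1,\theta_2]$ be a compact interval. If $\theta(0)$ and $w$ take values in $I$, then so does $\theta$.*

(b) *If $w\equiv\theta_*\in[\theta_1,\theta_2]$, then $\|\theta(t)-\theta_*\|_\infty\le Ce^{-\lambda_1t}\|\theta(0)-\theta_*\|_\infty$.*

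(c) *The state belonging to an admissible $w$ is the uniform limit on $\bar Q$ of states belonging to switching controls.*

*Proof* For (a), test (1b) with $(\theta-\max I)_+$ and with $-(\min I-\theta)_+$. In both cases the boundary flux and the latent heat give nonpositive contributions.

For (b), put $z=\theta-\theta_*$. By (A2) and (A3), $Lf_t=-az$ with a bounded function $a\ge0$. The comparison principle gives $|z(t)|\le S(t)|z(0)|$, and (2) applies.

For (c), divide $[0,T]$ into $k$ equal intervals and choose a switching control $w_k$ with the same integral as $w$ over each of them. Then $W_k(t)=\int_0^t(w_k-w)\,ds$ tends to zero uniformly. Splitting the following integral at $s=\delta$ and integrating by parts on $s>\delta$, we obtain
$$\Big|\int_0^tK(x,s)(w_k-w)(t-s)\,ds\Big|\le C\|1-E(\cdot,\delta)\|_\infty+C_{\delta,T}\|W_k\|_\infty .$$
Thus the left-hand side tends to zero uniformly on $\bar Q$. The claim follows from (3), (1a) and Gronwall's lemma in the supremum norm. □

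### 2.3 Reachable phase distributions

Our main result is the following.

**Theorem 1** (Approximate controllability) *Assume* (A1)–(A4). *Let $f_d\in C(\bar\Omega)$ be compatible with $0\le f_d\le\bar f$, let $\theta_d\in[\theta_1,\theta_2]$ be a constant, and let $0<\eta<1$.*

(a) *There are $T>0$ and a switching control such that*
$$|f(x,T)-f_d(x)|\le\eta,\qquad|\theta(x,T)-\theta_d|\le\eta\tag{4}$$
*for all $x\in\bar\Omega$.*

(b) *For every compact $X\subset\Omega$ and every $\hat f\in(0,\bar f)$ there are constants $C$ and $N$, independent of $f_d$, $\theta_d$ and $\eta$, with the following property. If $f_d\le\hat f$ and $f_d$ is Lipschitz with constant $\Lambda\ge1$, then a switching control achieves* (4) *for all $x\in X$ at a time*
$$T\le C(\Lambda/\eta)^N.$$

*Remark* 2 If $L=0$ and $\theta_0$ is constant, then (3) shows that equivalent points have the same temperature history under every switching control. In this case compatibility is also necessary. For $L>0$ we do not prove necessity in general. However, for every $L\ge0$ the condition is void for generic $\beta$ and necessary for the slab, see Sect. 4.

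For two-valued targets, neither the power law nor the monotonicity in (A4) is needed.

**Theorem 2** (Two-valued targets) *Assume* (A1)–(A3). *Suppose that, for some $s_0>0$ and all $0<s\le s_0$,*
$$G(\theta_1-s,f)>0\ \text{ if }f<1,\qquad G(\theta_2+s,f)<0\ \text{ if }f>0.$$
*Let $X_0,X_1\subset\bar\Omega$ be compact sets such that no point of $X_0$ is equivalent to a point of $X_1$. Then for every $\eta>0$ there are $T>0$ and a switching control with $f(T)\le\eta$ on $X_0$ and $f(T)\ge1-\eta$ on $X_1$.*

Both theorems are proved in Sect. 3. We first show that the hot bath cannot be omitted. The heat supplied to the body is
$$H_{\rm in}=\iint_\Sigma u\beta\,(w-\theta)_+\,d\sigma\,dt.$$

**Theorem 3** (Limits of cooling) *Assume* (A1) *and* (A2). *Let $G$ be nonincreasing in $f$, and suppose that either* (A3) *holds or $G\ge0$. Then for every $T>0$ and every admissible pair,*
$$\int_\Omega|\nabla f(x,T)|\,dx\le C(1+H_{\rm in}),\tag{5}$$
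*where $C$ depends only on $\Omega$, $G$, $L$, $\theta_0$ and $\theta_w$. In particular, the distributions reachable with $w\equiv\theta_w$, over all $T>0$ and all $u\ge0$, form a bounded subset of $W^{1,1}(\Omega)$ and a relatively compact subset of $L^2(\Omega)$.*

*Proof* Testing with $-(\theta_w-\theta)_+$ shows that $\theta\ge\theta_w$. Hence $H_{\rm in}=0$ if $w\equiv\theta_w$, and the last assertion follows from (5) and $0\le f\le1$.

Let $q=u\beta(w-\theta)$. Testing (1b) with 1 gives
$$\iint_\Sigma q=\int_\Omega\big(\theta(T)-\theta_0-Lf(T)\big)\ge-C,\qquad\text{so}\qquad\iint_\Sigma|q|\le2H_{\rm in}+C.$$
If $G\ge0$, then $\iint_Q|f_t|\le|\Omega|$. Under (A3), let $\zeta$ be a nondecreasing Lipschitz function equal to $-1$ below $\theta_1$ and to $1$ above $\theta_2$, and let $\Xi\ge0$ be a primitive of $\zeta$. Then $\zeta(\theta)f_t=-|f_t|$, and testing with $\zeta(\theta)$ yields
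$$L\iint_Q|f_t|\le\int_\Omega\Xi(\theta_0)+\iint_\Sigma|q|.$$
In both cases the measures $\mu(t)=Lf_t\,dx+q\,d\sigma$ satisfy
$$\int_0^T|\mu(t)|(\bar\Omega)\,dt\le C(1+H_{\rm in}).\tag{6}$$

Let $S_0$ be the Neumann heat semigroup, extended to $H^1(\Omega)^*$ by duality. We claim that
$$\int_0^\infty\|\nabla S_0(t)\mu\|_{L^1(\Omega)}\,dt\le C|\mu|(\bar\Omega)\tag{7}$$
for every measure $\mu$ given by bounded densities in $\Omega$ and on $\partial\Omega$. It suffices to treat $\mu\ge0$ of mass one. Then $z(t)=S_0(t)\mu$ is nonnegative and has integral one. The Neumann heat kernel of a bounded Lipschitz domain is at most $Ct^{-d/2}$ for $t\le1$ [9, Theorem 2.4.4], so $z(t)$ obeys the same bound. We test the equation for $z$ with $\log(1+z)$ and use
$$0\le(1+z)\log(1+z)-z\le z\log(1+z).$$
For $t\le1$ this gives
$$\int_t^{2t}\!\!\int_\Omega\frac{|\nabla z|^2}{1+z}\le\log(1+Ct^{-d/2}).$$
By the Cauchy–Schwarz inequality,
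$$\int_t^{2t}\|\nabla z\|_{L^1}\le\big[(1+|\Omega|)\,t\log(1+Ct^{-d/2})\big]^{1/2}.$$
These bounds are summable over $t=2^{-k}$, $k\ge0$. For $t\ge2$, the norm $\|\nabla z(t)\|_{L^2}$ decays exponentially by the spectral gap and the bound on $z(1)$. This proves (7).

Since $\theta(t)=S_0(t)\theta_0+\int_0^tS_0(t-s)\mu(s)\,ds$, estimates (6) and (7) and Fubini's theorem give
$$\iint_Q|\nabla\theta|\le C(1+H_{\rm in}).$$
Finally, the monotonicity of $G$ in $f$ implies
$$|f(x,T)-f(y,T)|\le\operatorname{Lip}(G)\int_0^T|\theta(x,t)-\theta(y,t)|\,dt.$$
Passing to difference quotients, we find that $f(T)\in H^1(\Omega)$ and that (5) holds. □

*Remark* 3 Let $G$ be as in Theorem 3 and consider the targets $f_d=\frac{\bar f}4(1+\sin\Lambda x_1)$. They have no $L^2$-convergent subsequence as $\Lambda\to\infty$. For large $\Lambda$ they therefore keep a fixed positive distance from everything that cooling can produce. Moreover, accuracy $\bar f/8$ on a fixed cube in $\Omega$ forces $\int|\nabla f(T)|\ge c\Lambda$ for large $\Lambda$. Since $H_{\rm in}\le CT$ for switching controls, the time must grow at least linearly in $\Lambda$. So the dependence on $\Lambda$ in Theorem 1(b) cannot in general be better than a power.

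*Remark* 4 Two further features of the model cannot simply be dropped. Let $\theta_0\ge\theta_1$ be constant and $u\equiv\bar u$.

(i) *Dissolution.* Let $G=\psi(\theta)(1-f)$ for $\theta\ge\theta_w$, with $\psi(\theta)=(\theta_1-\theta)_+^2$. As $\psi$ is convex and nonincreasing and $f_t\ge0$, we have $(\partial_t-\Delta)\psi(\theta)\le0$. Hence $-\log(1-f(T))=\int_0^T\psi(\theta)\,dt$ is subharmonic, which excludes an interior island of ferrite.

(ii) *Thresholds independent of $f$.* Let $G=(F_1(\theta)-f)_+^2-(f-F_2(\theta))_+^2$, where $0\le F_1\le F_2\le1$ have Lipschitz constant $\ell$. The difference $f(x,t)-f(y,t)$ cannot increase while it exceeds $\ell\sup_s|\theta(x,s)-\theta(y,s)|$. By (3) and interior parabolic estimates, the reachable distributions are then locally equicontinuous, uniformly in $T$ and $w$.

## 3 Construction of the control

Throughout this section $u\equiv\bar u$. By Lemma 1(c) we may use arbitrary bath temperatures in $[\theta_w,\theta_h]$.

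### 3.1 Focusing signals

For $k\in\mathbb Z$ let
$$Z_k(x)=\int_0^\infty K(x,s)e^{-\mathrm iks}\,ds=1-\mathrm ik\int_0^\infty E(x,s)e^{-\mathrm iks}\,ds.$$
Then $Z_k\in C(\bar\Omega)$, $|Z_k|\le1$, $Z_0=1$ and $Z_{-k}=\overline{Z_k}$. Since $Z_k=1-\mathrm ik(A+\mathrm ik)^{-1}1$, we also have $\Delta Z_k=\mathrm ikZ_k$ in $\Omega$. Define
$$P(x)=\sum_{k\ge1}2^{-k}|Z_k(x)|^2,\qquad R(x,y,t)=\sum_{k\ge1}2^{-k}\big|e^{\mathrm ikt}Z_k(x)-Z_k(y)\big|^2,$$
$$D(x,y)=\min_tR(x,y,t)^{1/2}.$$
These functions are continuous, $D$ is symmetric, and $0\le P\le1$. The triangle inequality in the weighted $\ell^2$ space gives $|\sqrt{P(x)}-\sqrt{P(y)}|\le D(x,y)$, and therefore
$$|P(x)-P(y)|\le2D(x,y).\tag{8}$$

**Lemma 2** *Assume* (A1).

(a) *$D(x,y)=0$ if and only if $x\sim y$.*

(b) *For every compact $X\subset\Omega$ there are $C_X,\alpha>0$ such that*
$$D(x,y)\le C_X|x-y|,\qquad|f_d(x)-f_d(y)|\le C_X\Lambda D(x,y)^\alpha$$
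*for all $x,y\in X$ and all compatible $f_d$ with Lipschitz constant $\Lambda$.*

*Proof* (a) If $x\sim y$, then $R(x,y,0)=0$. Conversely, let $R(x,y,\tau)=0$ with $0\le\tau<2\pi$, so that $Z_k(y)=e^{\mathrm ik\tau}Z_k(x)$ for all $k\in\mathbb Z$. The function
$$F(x,t)=\sum_{l\ge0}K(x,t+2\pi l)=\sum_j\frac{\lambda_je^{-\lambda_jt}}{1-e^{-2\pi\lambda_j}}(1,\phi_j)\phi_j(x)$$
is analytic in $t>0$ and satisfies $\int_0^{2\pi}F(x,t)e^{-\mathrm ikt}\,dt=Z_k(x)$. By uniqueness of Fourier coefficients,
$$F(y,t)=\begin{cases}F(x,t+\tau),&0<t<2\pi-\tau,\\ F(x,t+\tau-2\pi),&2\pi-\tau<t<2\pi.\end{cases}$$
The first identity extends to all $t>0$ by analyticity. If $\tau>0$, comparison with the second gives
$$K(x,s)=F(x,s)-F(x,s+2\pi)=0\qquad\text{for }0<s<\tau.$$
This is impossible for an analytic probability density. Thus $\tau=0$, whence $K(x,\cdot)=K(y,\cdot)$ and $x\sim y$.

(b) Choose $\omega_k\in\mathbb C$ with $\omega_k^2=-\mathrm ik$. The function $Z_k(x)e^{\omega_kz}$ is harmonic in $(x,z)\in\Omega\times(-1,1)$ and bounded by $e^{\sqrt{|k|}}$. By the derivative estimates for harmonic functions, each point of $\Omega$ has a complex neighborhood, independent of $k$, to which $Z_k$ extends holomorphically with a bound $Ce^{\sqrt{|k|}}$. The series
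$$R=\sum_{k\ge1}2^{-k}\big(e^{\mathrm ikt}Z_k(x)-Z_k(y)\big)\big(e^{-\mathrm ikt}Z_{-k}(x)-Z_{-k}(y)\big)$$
converges uniformly for $x,y$ in such neighborhoods and $|\operatorname{Im}t|<1/4$. Hence $R$ is real analytic on $\Omega\times\Omega\times\mathbb R$. The same bounds give $R(x,y,0)^{1/2}\le C_X|x-y|$ on $X\times X$, which is the first estimate.

The Łojasiewicz inequality [17, Chap. IV] states that, on a compact subset of its domain, the modulus of a real analytic function dominates a constant times a power of the distance to its zero set. Thus
$$\operatorname{dist}\big((x,y,t),R^{-1}(0)\big)\le C_XR(x,y,t)^{\alpha/2}\quad\text{on }X\times X\times[0,2\pi].$$
If $R(x',y',t')=0$, then $f_d(x')=f_d(y')$ by (a), so
$$|f_d(x)-f_d(y)|\le\Lambda(|x-x'|+|y-y'|).$$
Taking the infimum over all zeros and then the minimum over $t$ proves the second estimate. □

To each $y\in\bar\Omega$ we assign the $2\pi$-periodic signal
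$$w_y(t)=\operatorname{Re}\sum_{k\ge1}2^{-k}\,\overline{Z_k(y)}\,e^{\mathrm ikt}.$$
It is a filtered, time-reversed copy of the impulse response at $y$. The corresponding periodic response of the body is
$$v_y(x,t)=\int_0^\infty K(x,s)w_y(t-s)\,ds=\operatorname{Re}\sum_{k\ge1}2^{-k}Z_k(x)\overline{Z_k(y)}e^{\mathrm ikt}.$$
We have $|w_y|\le1$, $|v_y|\le1$ and $|\partial_tv_y|\le2$. Since $R(x,y,t)=P(x)+P(y)-2v_y(x,t)$,
$$\max_tv_y(x,t)=P(y)+\tfrac12\big(P(x)-P(y)-D(x,y)^2\big).\tag{9}$$
Among all points with $P(x)\le P(y)$, the peak is therefore highest exactly at the points equivalent to $y$. This suggests treating the body in the order of increasing $P$.

**Lemma 3** *Let $X\subset\bar\Omega$ be compact, $0<\delta\le1$ and $r=\delta^2/6$. Choose $y_1,\dots,y_J\in X$ such that $\min_jD(x,y_j)\le r$ for all $x\in X$, numbered so that $P(y_1)\le\dots\le P(y_J)$. Put*
$$c_j=P(y_j)-2r\in[-1,1],\qquad M_j(x)=\max_tv_{y_j}(x,t)-c_j.$$
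*Then for every $x\in X$ there is an index $j_0$ such that*

(a) *$M_{j_0}(x)\ge r/2$;*

(b) *if $j\ge j_0$ and $M_j(x)>0$, then $D(x,y_j)\le\delta$.*

*Proof* Points $y_j$ as required exist by compactness. Choose $j_0$ with $D(x,y_{j_0})\le r$. By (8) and (9),
$$M_{j_0}(x)\ge2r-r-r^2/2\ge r/2.$$
For $j\ge j_0$ we have $P(x)-P(y_j)\le P(x)-P(y_{j_0})\le2r$. Hence $M_j(x)\le3r-D(x,y_j)^2/2$, which gives (b). □

### 3.2 Pulses and cycles

Assume (A1)–(A4). For small $\varepsilon>0$ define
$$I_\varepsilon=\big[\theta_1-4\varepsilon^{1/p_1},\ \theta_2+4\varepsilon^{1/p_2}\big],\qquad\gamma=\min_{i=1,2}\min\Big\{\frac1{p_i},1-\frac1{p_i}\Big\}\in\big(0,\tfrac12\big].$$
We take $\varepsilon$ so small that $I_\varepsilon\subset[\theta_w,\theta_h]$ and $5\varepsilon^{1/p_i}\le\min\{s_0,\theta_2-\theta_1\}$ for $i=1,2$. Then
$$|G|\le C\varepsilon\quad\text{on }I_\varepsilon\times[0,1].\tag{10}$$

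Let $i\in\{1,2\}$, $y\in\bar\Omega$, $|\xi|\le3$ and $0\le\tau\le1$. The *pulse* with data $(i,y,\xi,\tau)$ is the bath temperature
$$w(t)=\theta_i+(-1)^i\varepsilon^{1/p_i}\big(w_y(t)-\xi\big),\qquad0\le t\le\tau/\varepsilon,\tag{11}$$
where time is counted from the start of the pulse. Pulses with $i=1$ serve to grow ferrite, and those with $i=2$ to dissolve it. We write $\langle\cdot\rangle$ for the mean over a period in $t$, and $f^-$, $f^+$ for the phase distributions before and after an operation.

**Lemma 4** *Let $\varepsilon$ be sufficiently small. If $\theta$ takes values in $I_\varepsilon$ at the start of a pulse, then it does so throughout, and*
$$f^+=f^--(-1)^i\,\tau\,\big\langle(v_y-\xi)_+^{p_i}\big\rangle\,h_i(f^-)+O(\tau^2+\varepsilon^\gamma),$$
*uniformly in the data of the pulse and in the starting state.*

*Proof* The bath temperature (11) lies in $I_\varepsilon$, so the first assertion follows from Lemma 1(a). By (10), $|f_t|\le C\varepsilon$, and thus $|f-f^-|\le C\tau$ during the pulse.

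We extend (11) periodically to all times and use (2), (3) and $\int_t^\infty K\,ds=E=O(e^{-\lambda_1t})$. This gives
$$\theta=\theta_i+(-1)^i\varepsilon^{1/p_i}(v_y-\xi)+z+O(e^{-\lambda_1t}),\tag{12}$$
where
$$z(t)=L\int_0^tS(t-s)f_t(s)\,ds=O(\varepsilon).$$
Let $t_*=\lambda_1^{-1}\log(1/\varepsilon)$. For $t\ge t_*$ the quantity $s=(-1)^i(\theta-\theta_i)$ satisfies
$$s=\varepsilon^{1/p_i}\big(v_y-\xi+O(\varepsilon^\gamma)\big).$$
Here $p_i>1$ ensures that the latent heat is small compared with the signal. In particular $|s|\le5\varepsilon^{1/p_i}$, and (A3) and (A4) yield
$$f_t=-(-1)^is_+^{p_i}h_i(s_+,f)=-(-1)^i\varepsilon\Big[(v_y-\xi)_+^{p_i}h_i(f^-)+O(\varepsilon^\gamma+\tau)\Big].$$

We integrate over $[0,\tau/\varepsilon]$. For $t\le t_*$, both $f_t$ and the leading term on the right are $O(\varepsilon)$. These times therefore contribute an error $O(\varepsilon t_*)=O(\varepsilon^\gamma)$. Replacing the periodic factor by its mean contributes $O(\varepsilon)$. □

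The effect of a pulse varies strongly with position. We now combine pulses so that growth and dissolution acquire the same spatial factor. Let $n$ be a large integer and set $\varepsilon=n^{-3/\gamma}$. Let $y\in\bar\Omega$, $|c|\le1$ and $0\le m<\bar f$. The *cycle* with data $(y,c,m)$ consists of the $2n$ consecutive pulses
$$\big(1,\,y,\,c+\sigma_l,\,n^{-2}\sigma_l^{p_2}h_2(m)\big),\qquad\big(2,\,y,\,c+\sigma_l,\,n^{-2}\sigma_l^{p_1}h_1(m)\big),$$
where $\sigma_l=2l/n$ and $l=1,\dots,n$. The duration of each kind of pulse is thus governed by the rate law of the opposite transformation. A cycle lasts at most $Cn^{3/\gamma-1}$.

**Lemma 5** *Put $p=p_1+p_2+1$ and $M(x)=\max_tv_y(x,t)-c$. There are constants $n_0$ and $c_0,C>0$, independent of the data of the cycle and of the starting state, with the following property. If $n\ge n_0$ and $\theta$ takes values in $I_\varepsilon$ at the start of a cycle, then it does so throughout, and*
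$$\Big|f^+-\Big(1-\frac an\Big)f^--\frac an\,m\Big|\le\frac C{n^2}\quad\text{on }\bar\Omega.\tag{13}$$
*Here $a=a(x)$ may depend on $f^-$ and satisfies*
$$c_0\,h_1(m)\,M_+^{p+1}\le a\le CM_+\le n.\tag{14}$$

*Proof* Put $\psi=v_y-c$, so that $|\psi|\le2$. Each pulse has $\tau=O(n^{-2})$, and by (10) the phase fraction moves by $O(n^{-1})$ during the whole cycle. In Lemma 4 we may therefore evaluate $h_i$ at the value $f^-$ from the start of the cycle. The resulting error is $O(n^{-3})$ per pulse. Summation gives
$$f^+-f^-=\frac1{n^2}\sum_{l=1}^n\Big\langle\sigma_l^{p_2}(\psi-\sigma_l)_+^{p_1}h_2(m)h_1(f^-)-\sigma_l^{p_1}(\psi-\sigma_l)_+^{p_2}h_1(m)h_2(f^-)\Big\rangle+O(n^{-2}).$$
These are Riemann sums of uniformly Lipschitz functions of $\sigma$. The two associated integrals coincide:
$$\int_0^2\sigma^{p_2}(\psi-\sigma)_+^{p_1}\,d\sigma=\int_0^2\sigma^{p_1}(\psi-\sigma)_+^{p_2}\,d\sigma=B\,\psi_+^{p},\qquad B=\int_0^1\sigma^{p_1}(1-\sigma)^{p_2}\,d\sigma.$$
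Consequently,
$$f^+-f^-=\frac B{2n}\langle\psi_+^p\rangle\big[h_2(m)h_1(f^-)-h_1(m)h_2(f^-)\big]+O(n^{-2}).$$
By (A4), the bracket equals
$$h_2(m)\big(h_1(f^-)-h_1(m)\big)-h_1(m)\big(h_2(f^-)-h_2(m)\big)=-\rho\,(f^--m)$$
with $\nu h_1(m)\le\rho\le C$. Hence (13) holds with $a=\frac B2\rho\langle\psi_+^p\rangle$.

The upper bounds in (14) follow from $M\le2$ for large $n_0$. If $M(x)>0$, then $|\psi_t|\le2$ shows that $\psi\ge M/2$ on a time interval of length $M/2$. So $\langle\psi_+^p\rangle\ge(2\pi)^{-1}(M/2)^{p+1}$, which gives the lower bound. □

Up to a small error, a cycle moves $f$ towards $m$ where $M>0$ and leaves it unchanged elsewhere.

### 3.3 The layer-by-layer strategy

Let $X\subset\bar\Omega$ be compact, and let $0\le f_d\le\hat f<\bar f$. Suppose that $\delta\in(0,1]$ satisfies
$$|f_d(x)-f_d(y)|\le\eta\quad\text{for all }x,y\in X\text{ with }D(x,y)\le\delta.\tag{15}$$
The control is given by Algorithm 1, in which $C_1\ge n_0$ is a sufficiently large constant.

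**Algorithm 1** Writing the target from the core outwards

1. Choose $r$, $y_1,\dots,y_J$ and $c_1,\dots,c_J$ as in Lemma 3, and set
$$\kappa=\Big\lceil\big(c_0h_1(\hat f)(r/2)^{p+1}\eta\big)^{-1}\Big\rceil,\qquad n=\lceil C_1J\kappa/\eta\rceil,\qquad\varepsilon=n^{-3/\gamma}.$$
2. Hold $w=(\theta_1+\theta_2)/2$ until $\theta_1\le\theta\le\theta_2$ on $\bar\Omega$.
3. For $j=1,\dots,J$, run $\kappa n$ cycles with data $(y_j,c_j,f_d(y_j))$. We call this stage $j$.
4. Hold $w=\theta_d$ for a time $n$.

*Proof of Theorem* 1 By Lemma 1(b), step 2 ends by a time $T_0$ that depends only on the data. From then on $\theta$ stays in $I_\varepsilon$, so Lemma 5 applies to every cycle.

Fix $x\in X$ and let $j_0$ be the index from Lemma 3. In stage $j_0$, Lemma 3(a) and (14) give $a(x)\ge1/(\kappa\eta)$. Iterating (13), we find at the end of this stage
$$|f(x)-f_d(y_{j_0})|\le e^{-1/\eta}+C\kappa/n\le\eta+C\kappa/n.$$
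By Lemma 3(b) and (15), it follows that $|f(x)-f_d(x)|\le2\eta+C\kappa/n$.

Now consider a cycle of a later stage $j$. If $M_j(x)\le0$, then $a(x)=0$. If $M_j(x)>0$, then $|f_d(y_j)-f_d(x)|\le\eta$, again by Lemma 3(b) and (15). In both cases (13) gives
$$|f^+(x)-f_d(x)|\le\max\big\{|f^-(x)-f_d(x)|,\eta\big\}+Cn^{-2}.$$
There are $J\kappa n$ cycles in total, so the error at the end of step 3 is at most $2\eta+CJ\kappa/n$.

In step 4 the phase fraction changes by at most $C\varepsilon n\le C/n$, and Lemma 1(b) gives $\|\theta(T)-\theta_d\|_\infty\le C/n$. For large $C_1$, both errors in (4) are therefore at most $3\eta$ on $X$. By Lemma 1(c), a switching control with the same end time achieves $4\eta$. This time satisfies
$$T\le T_0+CJ\kappa\,n^{3/\gamma}+n.\tag{16}$$

For (a), we take $X=\bar\Omega$ and apply the above to $(1-\eta)f_d$ with $\hat f=(1-\eta)\bar f$. A number $\delta$ with (15) exists. Indeed, by compatibility and Lemma 2(a), $D$ is positive on the compact set of pairs at which the target values differ by at least $\eta$. The final error is at most $5\eta$.

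For (b), Lemma 2(b) allows the choices
$$\delta=\min\Big\{1,\Big(\frac\eta{C_X\Lambda}\Big)^{1/\alpha}\Big\},\qquad J\le C_X'\,r^{-d}.$$
Then $J$, $\kappa$ and $n$ are bounded by constants times fixed powers of $\Lambda/\eta$, and so is $T$ by (16). Replacing $\eta$ by $\eta/5$ completes the proof of both parts. □

### 3.4 Two-valued targets

For the values 0 and 1 no balance is needed, because a long pulse saturates the transformation.

*Proof of Theorem* 2 By Lemma 2(a) there is $\delta\in(0,1]$ with $D>\delta$ on $X_0\times X_1$. Apply Lemma 3 to $X=X_0\cup X_1$. We use $I_\varepsilon$ and (11) with $p_1=p_2=1$, and allow pulses of any duration. Estimate (10) now follows from (A2) and (A3), so (12) remains valid.

After step 2 of Algorithm 1 we apply one pulse for each $j=1,\dots,J$. It has $y=y_j$ and $\xi=c_j$, with $i=1$ if $y_j\in X_1$ and $i=2$ if $y_j\in X_0$. We analyze $i=1$; the other case is symmetric.

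For $t\le t_*$ the phase fraction changes by at most $C\varepsilon\log(1/\varepsilon)$. For $t\ge t_*$ and small $\varepsilon$, (12) gives $\theta\le\theta_1+C\varepsilon<\theta_2$, so $f_t\ge0$. Hence
$$z(t)\ge S(t-t_*)z(t_*)\ge-Ce^{-\lambda_1t}.$$
At points with $M_j\le0$ we obtain $\theta\ge\theta_1-Ce^{-\lambda_1t}$ and therefore $0\le f_t\le Ce^{-\lambda_1t}$. Whatever the duration of the pulse, $f$ thus decreases nowhere by more than $C\varepsilon\log(1/\varepsilon)$. Where $M_j\le0$, it changes by at most this amount.

Suppose that the pulse is continued indefinitely. As $f$ is eventually monotone and $f_t$ is bounded, $\int_0^\infty\|f_t\|_{L^2}^2\,dt<\infty$. For each $\tau>0$,
$$\|z(t)\|_\infty\le C\tau+C_\tau\int_0^{t-\tau}e^{-\lambda_1(t-s)}\|f_t(s)\|_{L^2}\,ds,$$
and so $\|z(t)\|_\infty\to0$. Let $M_j(x)>0$. By (12), in every sufficiently late period there is an interval of fixed length on which
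$$\theta_1-\theta(x,t)\in[\varepsilon M_j(x)/2,\,3\varepsilon]\subset(0,s_0].$$
If $f(x,t)$ had a limit below 1, then $f_t(x,t)$ would have a positive lower bound on these intervals, which is impossible. Thus $f(x,t)\to1$. By Dini's theorem the convergence is uniform on $\{M_j\ge r/2\}$. We end the pulse when $f\ge1-\eta/3$ on this set.

Let $x\in X_1$. By Lemma 3 and the choice of $\delta$, we have $y_{j_0}\in X_1$, so pulse $j_0$ leaves $f(x)\ge1-\eta/3$. Every later pulse either has $i=1$ or satisfies $M_j(x)\le0$. Hence
$$f(x,T)\ge1-\eta/3-CJ\varepsilon\log(1/\varepsilon).$$
The symmetric estimate holds on $X_0$. It remains to choose $\varepsilon$ small and to apply Lemma 1(c). □

## 4 Applications

We now determine the relation $\sim$ in two situations.

### 4.1 Generic water profiles

Let $\Gamma_1\subset\partial\Omega$ be any nonempty relatively open set, and let the rest of the boundary be insulated. Let $\mathcal B$ be the set of strictly positive functions in $C(\overline{\Gamma_1})$, with the supremum norm. We identify $\beta\in\mathcal B$ with the profile that equals $\beta$ on $\Gamma_1$ and zero elsewhere.

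**Theorem 4** *Let $\Omega$ and $\theta_0$ be as in* (A1), *and fix $\bar u>0$. There is a dense $G_\delta$ set of $\beta\in\mathcal B$ for which distinct points of $\bar\Omega$ have distinct cooling curves. For these $\beta$, under* (A2)–(A4), *Theorem* 1 *applies to every $f_d\in C(\bar\Omega)$ with $0\le f_d\le\bar f$. Moreover, for every measurable $f_d$ with $0\le f_d\le\bar f$,*
$$\inf\int_\Omega\big(f(x,T)-f_d(x)\big)^2\,dx=0,$$
*where the infimum is taken over all $T>0$ and all switching controls.*

We show that generically all eigenvalues are simple and all eigenfunctions have nonzero mean. The first part follows Albert's method [2]. Generic nonvanishing of the means was proved by Boulard [6] for the Dirichlet Laplacian under variation of the domain.

*Proof* We first note that no eigenfunction vanishes on a nonempty open part of $\Gamma_1$. Otherwise its extension by zero across that part would be a weak solution of $-\Delta\phi=\lambda\phi$ in a ball. It would be analytic and vanish on an open set, so $\phi$ would be zero.

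Let $\mathcal O_k$ be the set of $\beta\in\mathcal B$ for which $\lambda_j$ is simple and $(1,\phi_j)\ne0$ for all $j\le k$, and put $\mathcal O_0=\mathcal B$. We use analytic perturbation theory for forms [15, Chap. VII]. Simple eigenvalues and their eigenprojections depend continuously on $b$, so $\mathcal O_k$ is open. Along $b+\epsilon h$ with $h\in C(\overline{\Gamma_1})$, eigenvalues and eigenfunctions can be chosen analytic in $\epsilon$. The first-order shifts of an eigenvalue are the eigenvalues of the form $\int_{\Gamma_1}h\phi\tilde\phi\,d\sigma$ on its eigenspace.

We claim that every nonempty open set $U\subset\mathcal O_{k-1}$ meets $\mathcal O_k$. Choose $\beta\in U$ at which the multiplicity of $\lambda_k$ is minimal. Then this eigenvalue cannot split under small perturbations, so the above form is a multiple of the $L^2$ scalar product for every $h$. Two orthonormal eigenfunctions would satisfy $\phi\tilde\phi=0$ and $\phi^2=\tilde\phi^2$ on $\Gamma_1$, and hence vanish there. So $\lambda=\lambda_k$ is simple. After shrinking $U$, it is simple throughout $U$.

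Suppose that its eigenfunction $\phi$ satisfies $(1,\phi)=0$ throughout $U$. For each $\beta\in U$ there is then a solution $\chi\perp\phi$ of $(A-\lambda)\chi=1$. It is continuous on $\bar\Omega$, because
$$\chi=e^\lambda S(1)\chi+\int_0^1e^{\lambda t}S(t)1\,dt.$$
Differentiating the eigenvalue equation in the direction $h$ and testing with $\chi$, we get
$$0=(1,\dot\phi)=-\int_{\Gamma_1}h\,\phi\,\chi\,d\sigma.$$
Thus $\phi\chi=0$ on $\Gamma_1$. Since $\{\phi\ne0\}$ is dense in $\Gamma_1$, we have $\chi=0$ on $\Gamma_1$.

Now fix $\beta\in U$, with operator $A$, and apply this conclusion to the coefficients $b+\epsilon1_{\Gamma_1}$ for small $\epsilon$. Denote the corresponding objects by $\lambda(\epsilon)$ and $\chi_\epsilon$. As $\chi_\epsilon$ vanishes on $\Gamma_1$, it also solves $(A-\lambda(\epsilon))\chi_\epsilon=1$ with the unperturbed operator. Since $\lambda'(0)=\int_{\Gamma_1}\phi^2\,d\sigma>0$, the values $\lambda(\epsilon)$ fill an interval. The meromorphic $H^1(\Omega)$-valued function $z\mapsto(A-z)^{-1}1$ therefore has zero trace on $\Gamma_1$ for all $z$, and so do its residues. Up to sign, these residues are the components of the function 1 in the eigenspaces. At least one of them is an eigenfunction, which is a contradiction. This proves the claim.

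By Baire's theorem, $\bigcap_k\mathcal O_k$ is a dense $G_\delta$ set. Let $\beta$ belong to it, and let $x\sim y$. Then
$$\sum_je^{-\lambda_jt}(1,\phi_j)\big(\phi_j(x)-\phi_j(y)\big)=0\qquad\text{for all }t>0,$$
which forces $\phi_j(x)=\phi_j(y)$ for all $j$. Hence $(S(t)\zeta)(x)=(S(t)\zeta)(y)$ for all $\zeta\in C(\bar\Omega)$. Letting $t\to0$ gives $x=y$.

Every function is thus compatible. The last assertion follows by approximating $f_d$ in $L^2(\Omega)$ by continuous functions with values in $[0,\bar f]$. □

### 4.2 The dual phase steel slab

Let $\Omega=(-l_1,l_1)\times(-l_2,l_2)$, with insulated lateral sides. On the top and bottom sides let $\beta=\beta(x_1)$ be continuous, positive, even, and strictly decreasing on $[0,l_1]$. After a translation and scaling, this includes the cross section and the Gaussian water profile of [14, Sect. 4.2].

**Theorem 5** *Consider the slab under* (A2)–(A4), *with constant $\theta_0\ge\theta_w$. A function $f_d\in C(\bar\Omega)$ with $0\le f_d\le\bar f$ is a uniform limit of final phase distributions of switching controls if and only if it is even in $x_1$ and in $x_2$.*

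*Proof* By uniqueness, every solution of (1a)–(1d) is even in both variables. This proves necessity. By Theorem 1, it remains to show that $x\sim y$ implies $|x_1|=|y_1|$ and $|x_2|=|y_2|$.

The function $Y=1-E$ solves the heat equation with initial value zero and boundary flux $\partial_nY=bE$. Let $Y^0$ be the solution with initial value zero and flux $b$. Since $E$ is nonincreasing in time, the comparison principle gives
$$\big(\min_{\bar\Omega}E(\cdot,t)\big)\,Y^0(x,t)\le Y(x,t)\le Y^0(x,t).$$
The Neumann heat kernel of a rectangle is a product, so
$$Y^0(x,t)=\int_0^t\tilde b(x_1,s)\,\Pi(x_2,s)\,ds,\qquad\Pi(x_2,s)=\frac1{\sqrt{\pi s}}\sum_{k\in\mathbb Z}e^{-(x_2-(2k+1)l_2)^2/(4s)}.$$
Here $\tilde b$ solves the Neumann heat equation on $(-l_1,l_1)$ with initial value $b$. Since $\tilde b\to b$ and $E\to1$ uniformly as time tends to zero,
$$1-E(x,t)=\big(b(x_1)+o(1)\big)\int_0^t\Pi(x_2,s)\,ds\qquad(t\to0).\tag{17}$$
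If $|x_2|<|y_2|$, then $\Pi(x_2,s)/\Pi(y_2,s)\to0$ as $s\to0$, and (17) excludes $x\sim y$. So $x\sim y$ implies $|x_2|=|y_2|$. As $\Pi$ is even in $x_2$, (17) then gives $b(x_1)=b(y_1)$, that is, $|x_1|=|y_1|$. □

## 5 Conclusions

For rate laws that are nonincreasing in the phase fraction, and either irreversible or subject to (A3), cooling alone confines the ferrite distribution to a compact set. Longer cooling lines and larger flow rates do not remove this restriction. With a hot bath and kinetics satisfying (A2)–(A4), the timing of one switch suffices to approximate every compatible continuous distribution with values in $[0,\bar f]$. Compatibility is no restriction for generic water profiles, and for the slab it amounts to mirror symmetry.

These results describe what the model permits, and they do not yet give a practical schedule. The exponent $N$ obtained from the proof is large, the number of switches has not been estimated, and the final quench is not part of the analysis. Natural next questions are the optimal exponent and the form of the reachable set when the thresholds depend on the phase fraction, as in Remark 4(ii).
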